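# Sharp convergence conditions for the modified Newton-DSS method on a class of non-holomorphic systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified Newton-DSS method solves its Newton equations by the double-step scale splitting (DSS) iteration. Its theory assumes a complex Jacobian matrix and therefore excludes the Ginzburg–Landau term $|u|^2u$. We ask whether DSS still converges for every parameter when such terms are present. Our systems have a linear part with symmetric positive definite real and imaginary parts, and nonlinear terms such as $(1+i\gamma_j)|u|^{K_j-1}u$ with $\gamma_j>0$ and $K_j>1$. We prove that DSS converges for all parameters and all Newton equations of this class if and only if $\gamma_j/\gamma_{j'}\le R_jR_{j'}$ for all $j,j'$, where $R_j=(\sqrt{K_j}+1)^2/(\sqrt{K_j}-1)^2$. For cubic terms the critical ratio is $97+56\sqrt3$. Under this condition the outer iteration converges locally with any positive numbers of inner steps. When all $\gamma_j$ coincide, we determine the exact worst-case convergence factor and the optimal parameters. Finally, a parameter-free acceleration of DSS converges for arbitrary $\gamma_j>0$ if all $K_j<3+2\sqrt2$.

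**Keywords** Complex nonlinear system · Double-step scale splitting · Modified Newton method · Real-linear system · Convergence factor

## 1 Introduction

Let $W_0,T_0\in\mathbb R^{n\times n}$ be symmetric positive definite. We consider the system

$$F(x)=(W_0+iT_0)x+\sum_{j=1}^p(1+i\gamma_j)\nabla\Phi_j(x)-b=0,\qquad x\in\mathbb C^n, \tag{1.1}$$

where $\gamma_j>0$ and the functions $\Phi_j:\mathbb C^n\to\mathbb R$ are convex. The main instances are the *power terms*

$$(\nabla\Phi_j(x))_\nu=a_{j\nu}|x_\nu|^{K_j-1}x_\nu,\qquad a_{j\nu}\ge0,\quad K_j>1. \tag{1.2}$$

They arise in implicit discretizations of the cubic and cubic–quintic complex Ginzburg–Landau equations [1].

For linear systems with matrix $W_0+iT_0$, Zheng, Huang and Peng [2] introduced the DSS iteration, which also appears in Salkuyeh [3] under the name TSCSP. It is unconditionally convergent, that is, it converges for every parameter $\alpha>0$. Following the Newton-HSS methods [4, 5], Xie, Lin and Wu [6] used DSS inside a two-step Newton iteration and studied local and semilocal convergence. Later work treats another double-step splitting under a Hölder condition [7], and Picard-type scale splitting methods for systems with a dominant linear part [8, 9].

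The analyses in [6, 7] take $F'(x)$ to be a complex matrix, which forces $F$ to be holomorphic. However, the Schrödinger and Ginzburg–Landau equations cited as motivation in [6] are not holomorphic. Their Newton equations are linear over $\mathbb R$ only. Krylov methods for real-linear equations are available [10], but we know of no analysis of DSS for these Newton equations. The iteration still makes sense, and its two subsystems are still symmetric positive definite. This suggests a question: *how far from holomorphic can a system be before DSS loses its unconditional convergence?*

We answer it for the class (1.1), measuring the departure from holomorphy by a distortion $K_j$, which is the degree in (1.2).

1. Unconditional convergence holds throughout the class exactly when $\gamma_j/\gamma_{j'}\le R_jR_{j'}$ for all $j,j'$. Otherwise it fails for a system with power terms and four unknowns.
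2. If the $\gamma_j$ coincide, the worst spectral radius is the maximum of an explicit function of two variables. This extends the spectral radius formula of [2] to a setting where the two half-steps no longer commute.
3. If $K=\max_j K_j<3+2\sqrt2$, an accelerated DSS iteration has convergence factor at most $(3-2\sqrt2)K$, whatever the $\gamma_j$. For $K>3+2\sqrt2$ the class contains singular Jacobians.

Several of our tools are classical. We estimate Cayley transforms as in Kellogg [11], and Lemma 3.1 uses the quadratic estimate behind Kantorovich's inequality. For power terms, (3.1) is the known sector estimate used in [12]. The passage from the inner to the outer iteration is Ostrowski's argument [13], and the acceleration is of Chebyshev type [14, 15].

Section 2 formulates the method. Sections 3, 4 and 5 prove the three results in turn. Section 6 works out two examples, and Section 7 concludes.

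## 2 The modified Newton-DSS method for non-holomorphic systems

Identify $\mathbb C^n$ with $\mathbb R^{2n}$, with inner product $\langle u,v\rangle=\operatorname{Re}u^*v$. Derivatives, symmetry and the semidefinite order $\preceq$ refer to this real structure. Real-linear operators are thus real matrices of order $2n$, and their eigenvectors lie in $\mathbb C^{2n}$. Let $J$ be the matrix of multiplication by $i$, and put

$$X^\circ=J^{-1}XJ.$$

Then $X^{\circ\circ}=X$, and $X$ is complex-linear exactly when $X^\circ=X$.

**Definition 2.1** A symmetric matrix $N\succeq0$ has *distortion at most* $K\ge1$ if $N^\circ\preceq KN$, or equivalently $N\preceq KN^\circ$.

The derivative of $z\mapsto|z|^{K-1}z$ has the radial eigenvalue $K|z|^{K-1}$ and the tangential eigenvalue $|z|^{K-1}$. Since $J$ exchanges these directions, the terms (1.2) satisfy the following assumption, which is in force throughout.

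**Assumption 2.1** *The matrices $W_0,T_0\in\mathbb R^{n\times n}$ are symmetric positive definite, and $\gamma_j>0$. Each $\Phi_j$ is convex and $C^2$, and its Hessian $N_j(x)$ has distortion at most $K_j>1$ for all $x$.*

To a number $K>1$ we attach the constants

$$\beta=\frac{2\sqrt K}{K+1},\qquad \sigma=\frac{K-1}{K+1},\qquad R=\frac{1+\beta}{1-\beta}=\Big(\frac{\sqrt K+1}{\sqrt K-1}\Big)^2.$$

They satisfy $\beta^2+\sigma^2=1$ and $R^{\pm1/2}=(1\pm\beta)/\sigma$. Those attached to $K_j$ are $\beta_j,\sigma_j,R_j$.

The derivative of (1.1) is $F'(x)=W+JT$, where

$$W=W_0+\sum_jN_j(x),\qquad T=T_0+\sum_j\gamma_jN_j(x).$$

Multiplying $F'(x)d=r$ by $\alpha-i$ and by $1-i\alpha$ gives the DSS sweep

$$\begin{cases}(\alpha W+T)d_{l+1/2}=J(W-\alpha T)d_l+(\alpha-i)r,\\ (W+\alpha T)d_{l+1}=J(\alpha W-T)d_{l+1/2}+(1-i\alpha)r.\end{cases} \tag{2.1}$$

Both coefficient matrices are symmetric positive definite of order $2n$. The method of [6] now reads as follows.

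**Algorithm 1** (Modified Newton-DSS method). Choose $x_0$, $\alpha>0$ and positive integers $l_k,m_k$. For $k=0,1,\dots$:

1. Apply $l_k$ sweeps, starting from zero, to $F'(x_k)d=-F(x_k)$, and set $y_k=x_k+d_{l_k}$.
2. Apply $m_k$ sweeps, starting from zero, to $F'(x_k)h=-F(y_k)$, and set $x_{k+1}=y_k+h_{m_k}$.

Since $JXJ=-X^\circ$, the iteration matrix of (2.1) is

$$M(\alpha;x)=(W+\alpha T)^{-1}(\alpha W^\circ-T^\circ)(\alpha W^\circ+T^\circ)^{-1}(\alpha T-W).$$

It is similar to

$$f(P^\circ)g(P),\qquad P=TW^{-1},\quad f(\mu)=\frac{\alpha-\mu}{\alpha+\mu},\quad g(\mu)=\frac{\alpha\mu-1}{\alpha\mu+1}. \tag{2.2}$$

In the complex-linear case $P^\circ=P$, and (2.2) gives the known result.

**Theorem 2.1** ([2]) *If $W,T\in\mathbb R^{n\times n}$ are symmetric positive definite, then $\rho(M)=\max_{\mu\in sp(W^{-1}T)}|f(\mu)g(\mu)|<1$ for every $\alpha>0$.*

## 3 Unconditional convergence theorem

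We begin with two consequences of bounded distortion. In both proofs we may assume $N\succ0$, by replacing $N$ with $N+\varepsilon I$ and letting $\varepsilon\to0$.

**Lemma 3.1** *Let $N$ have distortion at most $K$, and put $\bar N=\frac12\beta^2(N+N^\circ)$. Then $\bar N$ commutes with $J$, and for all $u,v\in\mathbb R^{2n}$,*

$$2\beta|\langle Nu,v\rangle|\le2\langle Nu,u\rangle-\langle\bar Nu,u\rangle+\langle\bar Nv,v\rangle.$$

*Proof* Clearly $\bar N^\circ=\bar N$. From $K^{-1}N\preceq N^\circ\preceq KN$ we obtain

$$(1+\sigma)^{-1}\bar N\preceq N\preceq(1-\sigma)^{-1}\bar N.$$

The numbers $(1\pm\sigma)^{-1}$ are the roots of $\beta^2t^2-2t+1$. Hence $Y=\bar N^{-1/2}N\bar N^{-1/2}$ satisfies $\beta^2Y^2\preceq2Y-I$. With $\hat u=\bar N^{1/2}u$ and $\hat v=\bar N^{1/2}v$,

$$2\beta|\langle Y\hat u,\hat v\rangle|\le\beta^2\|Y\hat u\|^2+\|\hat v\|^2\le2\langle Y\hat u,\hat u\rangle-\|\hat u\|^2+\|\hat v\|^2.\qquad\square$$

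Let $\mathcal E_K=\{(\eta-\eta^{-1})/2:1\le|\eta|\le\sqrt K\}$. This is the filled ellipse with foci $\pm i$ and minor axis $\sqrt K-1/\sqrt K=2\sigma/\beta$.

**Lemma 3.2** *If $N$ has distortion at most $K$, then $v^*JNv\in(v^*Nv)\,\mathcal E_K$ for all $v\in\mathbb C^{2n}$. In particular,*

$$|\langle JNu,u\rangle|\le(\sigma/\beta)\langle Nu,u\rangle,\qquad u\in\mathbb R^{2n}. \tag{3.1}$$

*Proof* We must show that the numerical range of $X=N^{-1/2}JN^{1/2}$ lies in $\mathcal E_K$. We have $X^2=-I$ and $XX^T=N^{-1/2}N^\circ N^{-1/2}\preceq KI$.

For a unit vector $w$, the span of $w$ and $Xw$ is invariant under $X$. If it has dimension one, then $w^*Xw=\pm i$. Otherwise the restriction of $X$ has a Schur form $\begin{pmatrix}i&z\\0&-i\end{pmatrix}$. Its norm $t\le\sqrt K$ satisfies $t-1/t=|z|$. By the elliptical range theorem [16], its numerical range is the filled ellipse with foci $\pm i$ and minor axis $|z|\le\sqrt K-1/\sqrt K$. □

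**Theorem 3.1** *Suppose that*

$$\gamma_j/\gamma_{j'}\le R_jR_{j'}\qquad\text{for all }j,j'. \tag{3.2}$$

*Then $\rho(M(\alpha;x))<1$ for all $\alpha>0$ and all $x$.*

*More precisely, (3.2) says that the intervals $[\gamma_j/R_j,\gamma_jR_j]$ have a common point $\tau$. For any such $\tau$, put*

$$\vartheta=\max\Big\{\max_{\mu\in sp(W_0^{-1}T_0)}\frac{|\tau-\mu|}{\tau+\mu},\ \max_j\frac{|\tau-\gamma_j|}{\beta_j(\tau+\gamma_j)}\Big\},\qquad a_\pm=\frac{\alpha^{\pm1}-\tau}{\alpha^{\pm1}+\tau}.$$

*Then $\vartheta\le1$ and*

$$\rho(M(\alpha;x))\le\frac{|a_+|+\vartheta}{1+|a_+|\vartheta}\cdot\frac{|a_-|+\vartheta}{1+|a_-|\vartheta}. \tag{3.3}$$

*Proof* The intervals meet exactly when $\max_j\gamma_j/R_j\le\min_j\gamma_jR_j$, which is (3.2). The point $\tau$ lies in the $j$th interval exactly when $|\tau-\gamma_j|\le\beta_j(\tau+\gamma_j)$. Thus $\vartheta\le1$.

Put $H=\tau W+T$ and $S=\tau W-T$, and define $H_0,S_0$ likewise from $W_0,T_0$. Set

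$$\bar H=H_0+\sum_j(\tau+\gamma_j)\bar N_j,\qquad\|y\|_*^2=\langle\bar H^{-1}y,y\rangle.$$

Since $\bar H$ commutes with $J$, the map $J$ is an isometry of this norm. We claim that $C=SH^{-1}$ satisfies

$$\|C\|_*\le\vartheta\quad\text{and}\quad\|C\|_*<1. \tag{3.4}$$

If $\vartheta=0$, then $S=0$. So assume $\vartheta>0$, and let $\vartheta_0<1$ be the first entry in the maximum defining $\vartheta$. Then $\pm S_0\preceq\vartheta_0H_0$, whence

$$2|\langle S_0u,v\rangle|\le\vartheta_0\big(\langle H_0u,u\rangle+\langle H_0v,v\rangle\big).$$

Apply Lemma 3.1 to the remaining terms of $S=S_0+\sum_j(\tau-\gamma_j)N_j$ and add. This gives

$$2\langle Su,v\rangle\le\vartheta\big(2\langle Hu,u\rangle-\langle\bar Hu,u\rangle+\langle\bar Hv,v\rangle\big)\le\vartheta\big(\|Hu\|_*^2+\langle\bar Hv,v\rangle\big),$$

where the last step is $\|Hu-\bar Hu\|_*^2\ge0$. The choice $v=\vartheta^{-1}\bar H^{-1}Su$ yields $\|Su\|_*\le\vartheta\|Hu\|_*$. If $\vartheta=1$, the inequality is strict for $u\ne0$, because $\vartheta_0<1$. This proves (3.4).

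Since $C=(\tau I-P)(\tau I+P)^{-1}$, we have

$$f(P)=(C+a_+I)(I+a_+C)^{-1},\qquad g(P)=-(C+a_-I)(I+a_-C)^{-1}.$$

For $a\in(-1,1)$ and $z=(I+aC)y$,

$$\|z\|_*^2-\|(C+aI)y\|_*^2=(1-a^2)\big(\|y\|_*^2-\|Cy\|_*^2\big)\ge\frac{(1-a^2)(1-\|C\|_*^2)}{(1+|a|\|C\|_*)^2}\|z\|_*^2.$$

Consequently,

$$\|(C+aI)(I+aC)^{-1}\|_*\le\frac{|a|+\|C\|_*}{1+|a|\|C\|_*}<1.$$

Finally, $\|f(P^\circ)\|_*=\|f(P)\|_*$ because $J$ is an isometry. The assertions follow from (2.2) and (3.4). □

If the inequalities (3.2) are strict, $\tau$ can be chosen with $\vartheta<1$. Then (3.3) is a bound below one that does not depend on $x$.

The next theorem shows that (3.2) cannot be weakened. This is so even when $W_0=T_0$, in which case DSS with $\alpha=1$ solves the linear part exactly.

**Theorem 3.2** *If (3.2) fails, there is a system (1.1)–(1.2) with the given $\gamma_j,K_j$, with $n=4$ and $W_0=T_0$, and with a root $x_*$ at which $M(1;x_*)$ has a real eigenvalue less than $-1$.*

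*For any fixed $\alpha>0$ and $K_1,K_2>1$, the same holds for $M(\alpha;x_*)$ once $\gamma_2/\gamma_1$ is sufficiently large.*

*Proof* Number the terms so that $\kappa=\gamma_2/\gamma_1>R_1R_2$. Take $a_{11}=a_{12}=a_{23}=a_{24}=1$ and all other $a_{j\nu}=0$. Let $x_*=(1,i,1,i)^T$. Once $W_0=T_0$ is fixed, we choose $b$ so that $F(x_*)=0$.

The subspace $\mathbb R^4\subset\mathbb C^4$ is invariant under $W,T,W^\circ,T^\circ$ at $x_*$, and we restrict all matrices to it. There

$$N_1=\operatorname{diag}(K_1,1,0,0),\qquad N_2=\operatorname{diag}(0,0,K_2,1),$$

and $N_j^\circ$ is obtained by exchanging the entries $K_j$ and $1$. From (2.2),

$$I+f(P^\circ)g(P)=2(\alpha I+P^\circ)^{-1}(P^\circ+\alpha^2P)(I+\alpha P)^{-1}.$$

The eigenvalues of $P$ and $P^\circ$ are positive. It therefore suffices to arrange that $\det(P^\circ+\alpha^2P)<0$.

Let $U\in\mathbb R^{4\times2}$ have, as rows $2j-1$ and $2j$, the vectors $(4K_j)^{-1/4}(\gamma_j^{-1/2},1)$ and $(4K_j)^{-1/4}(\gamma_j^{-1/2},-1)$. With $Z=\operatorname{diag}(1,-1)$,

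$$\hat N_j:=U^TN_jU=\frac1{\beta_j}\begin{pmatrix}\gamma_j^{-1}&\sigma_j\gamma_j^{-1/2}\\ \sigma_j\gamma_j^{-1/2}&1\end{pmatrix},\qquad U^TN_j^\circ U=Z\hat N_jZ.$$

Put $\hat W=\hat N_1+\hat N_2$, $\hat T=\gamma_1\hat N_1+\gamma_2\hat N_2$ and $\hat P=\hat T\hat W^{-1}$.

Let $Q$ be the orthogonal projector onto $(\operatorname{range}U)^\perp$, and take $W_0=T_0=\varepsilon I+\varepsilon^{-1}Q$. Block inversion shows that $W^{-1}\to U\hat W^{-1}U^T$ as $\varepsilon\to0$. Since $T-W$ does not depend on $\varepsilon$,

$$P\to I+(T-W)U\hat W^{-1}U^T,$$

and similarly for $P^\circ$. The identity $\det(tI_4+YU^T)=t^2\det(tI_2+U^TY)$ now gives

$$\frac{\det(P^\circ+\alpha^2P)}{(1+\alpha^2)^2}\to\det(Z\hat PZ+\alpha^2\hat P)=\frac{4\alpha^2\Delta_1\Delta_2+(\alpha^2-1)^2\det\hat W\det\hat T}{(\det\hat W)^2}. \tag{3.5}$$

Here

$$\Delta_1=\hat T_{11}\hat W_{22}-\hat T_{12}\hat W_{12},\qquad\Delta_2=\hat T_{22}\hat W_{11}-\hat T_{12}\hat W_{12}$$

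are the diagonal entries of $(\det\hat W)\hat P$. Using $\beta_j^2+\sigma_j^2=1$ and $R_j^{\pm1/2}=(1\pm\beta_j)/\sigma_j$, we find

$$\begin{aligned}\Delta_1&=2+\frac2{\beta_1\beta_2}-\frac{\sigma_1\sigma_2}{\beta_1\beta_2}\Big(\sqrt\kappa+\frac1{\sqrt\kappa}\Big)\\&=\frac{\sigma_1\sigma_2}{\beta_1\beta_2}\Big(\sqrt{R_1R_2}+\frac1{\sqrt{R_1R_2}}-\sqrt\kappa-\frac1{\sqrt\kappa}\Big)<0.\end{aligned}$$

Since $\operatorname{tr}\hat P>0$, it follows that $\Delta_2>0$. Hence the limit (3.5) is negative for $\alpha=1$, and any small $\varepsilon$ gives the required system.

As $\kappa\to\infty$, the quantity $-\Delta_1$ has exact order $\kappa^{1/2}$ and $\Delta_2$ has exact order $\kappa$. Moreover,

$$\det\hat W\det\hat T\le\hat T_{11}\hat W_{22}\hat T_{22}\hat W_{11}=O(\kappa).$$

Thus (3.5) is negative for any fixed $\alpha$ when $\kappa$ is large. □

We now pass to the outer iteration. No Lipschitz condition is needed.

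**Theorem 3.3** *Under (3.2), the system (1.1) has exactly one solution $x_*$. For every $\alpha>0$ there is a neighborhood of $x_*$ from which Algorithm 1 converges for all positive integers $l_k,m_k$. If $l_k\ge l$ and $m_k\ge m$, then*

$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\rho(M(\alpha;x_*))^{l+m}.$$

*For the systems and parameters of Theorem 3.2, the root $x_*$ is an unstable fixed point of Algorithm 1 for all constant inner counts $l,m\ge1$.*

*Proof* Take $\tau$ as in Theorem 3.1. The inequality $(\tau-\gamma_j)^2\le\beta_j^2(\tau+\gamma_j)^2$ implies

$$\sigma_j^2(\tau-\gamma_j)^2\le4\beta_j^2\tau\gamma_j\le\beta_j^2(1+\tau\gamma_j)^2.$$

By (3.1), each bracket in

$$\langle(I-\tau J)F'(x)u,u\rangle=\langle(W_0+\tau T_0)u,u\rangle+\sum_j\big[(1+\tau\gamma_j)\langle N_ju,u\rangle+(\gamma_j-\tau)\langle JN_ju,u\rangle\big]$$

is therefore nonnegative. Hence $F'(x)$ is nonsingular and $(1-i\tau)F$ is uniformly monotone. A continuous uniformly monotone map of $\mathbb R^{2n}$ is a homeomorphism [13], so $x_*$ exists and is unique.

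Choose $\theta\in(\rho(M(\alpha;x_*)),1)$, a norm in which $\|M(\alpha;x_*)\|<\theta$, and $\varepsilon>0$ with $\theta+2\varepsilon<1$. For $x,y$ in a small ball about $x_*$, we have $\|M(\alpha;x)\|\le\theta$, and the vector $e=y-x_*-F'(x)^{-1}F(y)$ satisfies $\|e\|\le\varepsilon\|y-x_*\|$. A correction of $y$ by $l$ sweeps leaves the error

$$M(\alpha;x)^l(y-x_*)+(I-M(\alpha;x)^l)e.$$

Its norm is at most $(\theta^l+2\varepsilon)\|y-x_*\|$. Thus the iterates stay in the ball, and

$$\|x_{k+1}-x_*\|\le(\theta^{l_k}+2\varepsilon)(\theta^{m_k}+2\varepsilon)\|x_k-x_*\|.$$

This proves convergence. Applying the estimate to tails of the sequence, with $\theta\downarrow\rho(M(\alpha;x_*))$ and $\varepsilon\downarrow0$, gives the rate.

For the last assertion, write a sweep as $d\mapsto Md+Lr$. Then $LF'=I-M$, and $L,M$ are continuous in $x$. It follows that

$$x_{k+1}-x_*=M(\alpha;x_*)^{l+m}(x_k-x_*)+o(\|x_k-x_*\|).$$

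Split the error as $u+v$ along the spectral subspaces for $|\lambda|>1$ and $|\lambda|\le1$. In suitable norms, the linear part multiplies $\|u\|$ by at least $\rho_1>1$ and $\|v\|$ by at most $\rho_2<\rho_1$. Near $x_*$ the cone $\|v\|\le\|u\|$ is therefore preserved, and $\|u\|$ grows geometrically in it. Every orbit with a nonzero initial error in this cone leaves a fixed neighborhood of $x_*$. □

## 4 Convergence factor theorem

In this section all $\gamma_j$ equal $\gamma$. The nonlinear terms then merge into one, whose Hessian $N$ has distortion at most $K=\max_j K_j$. Let $\mu_{\min},\mu_{\max}$ be the extreme eigenvalues of $W_0^{-1}T_0$, and put $\mu_-=\min\{\mu_{\min},\gamma\}$ and $\mu_+=\max\{\mu_{\max},\gamma\}$.

Let $\Omega_K$ consist of $(\gamma,\gamma)$ and all pairs

$$(\mu,\mu^\circ)=\Big(\frac{\mu_0+t\gamma}{1+t},\frac{\mu_0+t^\circ\gamma}{1+t^\circ}\Big),\qquad\mu_0\in[\mu_{\min},\mu_{\max}],\quad0\le t/K\le t^\circ\le Kt. \tag{4.1}$$

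This is a compact subset of $[\mu_-,\mu_+]^2$, symmetric in its two coordinates. Define

$$q_K(\alpha)=\max_{(\mu,\mu^\circ)\in\Omega_K}|f(\mu^\circ)g(\mu)|.$$

The set $\Omega_1$ is the diagonal of the square. Thus $q_1$ is the formula of Theorem 2.1, maximized over $[\mu_-,\mu_+]$.

**Lemma 4.1** *Let $\Sigma_1,\dots,\Sigma_m$ be real symmetric $2\times2$ matrices all of whose convex combinations are nonsingular. If $X_j\succeq0$ and $\sum_jX_j\succ0$, then $\sum_j\Sigma_j\otimes X_j$ is nonsingular.*

*Proof* The inertia is constant on the convex hull of the $\Sigma_j$. If these matrices are definite, then so is $\sum_j\Sigma_j\otimes X_j$.

Otherwise the hull is compact and disjoint from both semidefinite cones. By separation there are $G_1,G_2\succeq0$ with $\operatorname{tr}G_1\Sigma>0>\operatorname{tr}G_2\Sigma$ on the hull. After a small perturbation, $G_1,G_2\succ0$. Choose a basis $v_1,v_2$ with

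$$G_1=v_1v_1^T+v_2v_2^T,\qquad G_2=p_1v_1v_1^T+p_2v_2v_2^T,\qquad0<p_1\le p_2.$$

For each $\Sigma$ in the hull,

$$(p_2-p_1)v_1^T\Sigma v_1=\operatorname{tr}(p_2G_1-G_2)\Sigma>0,\qquad(p_2-p_1)v_2^T\Sigma v_2=\operatorname{tr}(G_2-p_1G_1)\Sigma<0.$$

Hence $\sum_j\Sigma_j\otimes X_j$ is congruent to a symmetric block matrix whose first diagonal block is positive definite and whose second is negative definite. The Schur complement of the first block is negative definite, so the matrix is nonsingular. □

**Theorem 4.1** *If all $\gamma_j$ equal $\gamma$, then $\rho(M(\alpha;x))\le q_K(\alpha)<1$ for all $\alpha>0$ and all $x$.*

*For every pair $W_0,T_0$, the supremum of $\rho(M)$ over all $N$ of distortion at most $K$ equals $q_K(\alpha)$. If $W_0$ and $T_0$ commute and the nonlinearity is a single power term of degree $K$ with constant positive coefficient, then already $\sup_x\rho(M(\alpha;x))=q_K(\alpha)$.*

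*Proof* The inequality $q_K<1$ follows from compactness. The matrix $D=T-\gamma W=T_0-\gamma W_0$ commutes with $J$, so

$$P=\gamma I+DW^{-1},\qquad P^\circ=\gamma I+D(W^\circ)^{-1}.$$

Let $\lambda$ be an eigenvalue of $M$. Define $e_0,\dots,e_3$ by

$$\begin{aligned}\pi(\mu,\mu^\circ)&:=(\alpha+\mu^\circ)(1+\alpha\mu)\big(\lambda-f(\mu^\circ)g(\mu)\big)\\&=e_0+e_1(\mu-\gamma)+e_2(\mu^\circ-\gamma)+e_3(\mu^\circ-\gamma)(\mu-\gamma).\end{aligned}$$

Expansion gives $\delta:=e_1e_2-e_0e_3=-4\alpha^2\lambda$. By (2.2), the matrix $\pi(P,P^\circ)$ is singular, where $P^\circ$ stands on the left in the product term. Write a null vector as $Wu$ with $u\neq0$. The null equation is equivalent to the existence of $v$ with

$$(e_0W+e_1D)u+Dv=0,\qquad W^\circ v=(e_2W+e_3D)u. \tag{4.2}$$

*Real eigenvalues.* Suppose that $\lambda$ is real and $|\lambda|>q_K$. Then $\delta\ne0$ and $\pi$ has no zero on $\Omega_K$. In particular $e_0=\pi(\gamma,\gamma)\ne0$. By (4.2), the vector $(u,v)$ is annihilated by

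$$\Sigma(W,W^\circ,D)=\begin{pmatrix}\delta(e_0W+e_1D)&\delta D\\ \delta D&e_0W^\circ+e_2D\end{pmatrix}.$$

Write $W_0=X_1+X_2$ and $T_0=\mu_{\min}X_1+\mu_{\max}X_2$ with $X_1,X_2\succeq0$, and put

$$X_3=\frac{KN^\circ-N}{K^2-1}\succeq0,\qquad X_4=\frac{KN-N^\circ}{K^2-1}\succeq0.$$

Then $N=X_3+KX_4$ and $N^\circ=KX_3+X_4$. Thus $\Sigma(W,W^\circ,D)=\sum_{j=1}^4\Sigma_j\otimes X_j$, where the $\Sigma_j$ are the values of $\Sigma$ at the scalar triples

$$(1,1,\mu_{\min}-\gamma),\quad(1,1,\mu_{\max}-\gamma),\quad(1,K,0),\quad(K,1,0).$$

For any convex combination $(w,w^\circ,d)$ of these triples, the pair $(\gamma+d/w,\gamma+d/w^\circ)$ lies in $\Omega_K$. Therefore

$$\det\Sigma(w,w^\circ,d)=\delta e_0ww^\circ\,\pi(\gamma+d/w,\gamma+d/w^\circ)\ne0.$$

By Lemma 4.1, $\Sigma(W,W^\circ,D)$ is nonsingular, a contradiction.

*Nonreal eigenvalues.* Compress $W,W^\circ,D$ to the span $\mathcal V$ of $u,v$ in $\mathbb C^{2n}$, and denote the resulting Hermitian matrices by hats. The equations (4.2) survive the compression. Hence $\lambda$ is an eigenvalue of

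$$\hat M=f(\hat P^\circ)g(\hat P),\qquad\hat P=\gamma I+\hat D\hat W^{-1},\quad\hat P^\circ=\gamma I+\hat D(\hat W^\circ)^{-1}.$$

As $\lambda$ is not real, $\dim\mathcal V=2$. The matrices $\hat P$ and $\hat P^\circ$ have positive eigenvalues $\mu_1\le\mu_2$ and $\mu_1^\circ\le\mu_2^\circ$.

By the Cayley–Hamilton theorem, $g(\hat P)$ is a real combination of $I$ and $\hat D\hat W^{-1}$, and similarly for $f(\hat P^\circ)$. So $\operatorname{tr}\hat M$ is a real combination of $1$ and

$$\operatorname{tr}\big(\hat D\hat W^{-1}\big),\qquad\operatorname{tr}\big(\hat D(\hat W^\circ)^{-1}\big),\qquad\operatorname{tr}\big([\hat D(\hat W^\circ)^{-1}\hat D]\,\hat W^{-1}\big).$$

Each is the trace of a product of two Hermitian matrices, and hence is real. The determinant of $\hat M$ is real as well. Its second eigenvalue is therefore $\bar\lambda$, and

$$|\lambda|^2=\det\hat M=f(\mu_1^\circ)g(\mu_1)\cdot f(\mu_2^\circ)g(\mu_2).$$

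It remains to show that $(\mu_j,\mu_j^\circ)\in\Omega_K$. For every $y\ne0$, the Rayleigh quotients

$$\mu(y)=\gamma+\frac{y^*Dy}{y^*Wy},\qquad\mu^\circ(y)=\gamma+\frac{y^*Dy}{y^*W^\circ y}$$

form a pair (4.1), with $(\mu_0,t,t^\circ)=(y^*T_0y,\,y^*Ny,\,y^*N^\circ y)/y^*W_0y$. By symmetry assume $\mu_1\le\mu_1^\circ$, and choose $y\in\mathcal V$ with $\mu(y)=\mu_1$. Then $\mu(y)\le\mu_1^\circ\le\mu^\circ(y)$. Moving $t^\circ$ towards $t$ in (4.1) shows that $(\mu_1,\mu_1^\circ)\in\Omega_K$. The same argument with maxima gives $(\mu_2,\mu_2^\circ)\in\Omega_K$. Thus $|\lambda|\le q_K$.

*Sharpness.* In (4.1) it suffices to take $\mu_0\in\{\mu_{\min},\mu_{\max}\}$. Indeed, if $\mu_{\min}\le\mu_0<\gamma$, write $\mu_0=(\mu_{\min}+t_0\gamma)/(1+t_0)$. The substitution $t\mapsto t_0+(1+t_0)t$, applied to both $t$ and $t^\circ$, preserves the constraints and gives the same pair. The case $\mu_0>\gamma$ is analogous, and $(\gamma,\gamma)$ is a limit of such pairs.

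For such a $\mu_0$, let $y\in\mathbb R^n\setminus\{0\}$ satisfy $T_0y=\mu_0W_0y$, and define

$$Nh=W_0(t\operatorname{Re}h+it^\circ\operatorname{Im}h).$$

This $N$ has distortion at most $K$. The vector $W_0y$ is an eigenvector of $P$ and $P^\circ$ with the eigenvalues (4.1). Hence $f(\mu^\circ)g(\mu)$ is an eigenvalue of $M$.

Finally, $f(\mu^\circ)$ is monotone in $t^\circ$, so only $t^\circ=K^{\pm1}t$ matters in the maximum. For a power term with constant coefficient, the Hessian at a constant real vector is $h\mapsto\omega(K\operatorname{Re}h+i\operatorname{Im}h)$, and $\omega\ge0$ is arbitrary. If $W_0$ and $T_0$ commute, take $y$ to be a common eigenvector. Then $y$ and $iy$ realize all pairs with $t^\circ=K^{\pm1}t$. □

Theorem 4.1 reduces the worst-case choice of $\alpha$ to one scalar equation. Put $\chi_K=(1+q_K)/(1-q_K)$. When $q_K$ is close to one, about $\chi_K/2$ sweeps reduce the error by the factor $e$. Define also

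$$s=\max_\pm(\mu_\pm+\mu_\pm^{-1}),\qquad\psi(\mu,\mu^\circ)=\frac{\alpha\mu+\mu^\circ/\alpha}{1+\mu\mu^\circ},\qquad\Psi_K(\alpha)=\max_{\Omega_K}\psi.$$

**Corollary 4.1** *The minimizers of $q_K$ are $\alpha_K$ and $1/\alpha_K$, where $\alpha_K$ is the unique solution in $[1,\infty)$ of*

$$(\alpha+\alpha^{-1})\Psi_K(\alpha)=s.$$

*Moreover, $\min_\alpha\chi_K\le K^{1/4}\min_\alpha\chi_1$. No smaller constant than $K^{1/4}$ works for all $W_0,T_0,\gamma$.*

*Proof* With $\Lambda=f(\mu^\circ)g(\mu)$ we have $(1+\Lambda)/(1-\Lambda)=\psi$. Since $f$ decreases and $g$ increases, the most negative value of $\Lambda$, if there is one, is attained at $(\mu_-,\mu_-)$ or $(\mu_+,\mu_+)$. Writing $a=\alpha+\alpha^{-1}$, we obtain

$$\chi_K(\alpha)=\max\{\Psi_K(\alpha),\,s/a\}.$$

As a function of $\ln\alpha$, $\Psi_K$ is even and strictly convex, so it increases strictly for $\alpha\ge1$. There $s/a$ decreases strictly. At $\alpha=1$ we have $|\Lambda|\le\max_\pm f(\mu_\pm)^2$, and hence $\Psi_K(1)\le\chi_K(1)=s/2$. This proves the first assertion.

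Let $s_0$ be the minimum of $\mu+\mu^{-1}$ on $[\mu_-,\mu_+]$. Then $\Psi_1=a/s_0$ and $\min\chi_1=\sqrt{s/s_0}$. By (4.1), $\omega=\sqrt{\mu/\mu^\circ}$ lies in $[K^{-1/2},K^{1/2}]$. With $\bar\mu=\sqrt{\mu\mu^\circ}$,

$$\psi=\frac{\alpha\omega+(\alpha\omega)^{-1}}{\bar\mu+\bar\mu^{-1}}\le\frac{\sqrt K\,a}{s_0}.$$

If $K^{-1/4}\sqrt{ss_0}\ge2$, take this value for $a$. Otherwise take $\alpha=1$ and use $\chi_K(1)=s/2$. In both cases $\chi_K\le K^{1/4}\sqrt{s/s_0}$.

For sharpness, let $\mu_{\min}=\mu_{\max}=\varepsilon$, $\gamma=1/\varepsilon$ and $\varepsilon\to0$. Then $s_0=2$, $s\to\infty$ and $\alpha_K\to\infty$. The choice $t=\varepsilon\sqrt K$, $t^\circ=\varepsilon/\sqrt K$ gives $\Psi_K(\alpha)\ge(1-o(1))\sqrt K\,\alpha/2$, uniformly in $\alpha$. Therefore

$$\chi_K(\alpha_K)^2=\frac{s\,\Psi_K(\alpha_K)}{\alpha_K+\alpha_K^{-1}}\ge(1-o(1))\sqrt K\,\frac s{s_0}.\qquad\square$$

## 5 Convergence theorem of the accelerated DSS iteration

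We return to arbitrary $\gamma_j>0$. By Theorem 3.2, no fixed $\alpha$ is safe for all of them. For moderate distortion, one extra stored vector removes this difficulty.

**Algorithm 2** (Accelerated DSS iteration). Let $c=3-2\sqrt2$, and let $\mathcal D(d)$ be the result of one sweep (2.1) from $d$ with $\alpha=1$. Given $d_{-1}$ and $d_0$, compute

$$d_{l+1}=4c\,\mathcal D(d_l)+2c\,d_l-c^2d_{l-1}.$$

These are the stationary Chebyshev coefficients [14] for the interval $[-1,0]$, which contains the spectrum of $M$ at $\alpha=1$ in the complex-linear case.

**Theorem 5.1** *Let $K=\max_jK_j<3+2\sqrt2$. For arbitrary $\gamma_j>0$, the system (1.1) has exactly one solution and every $F'(x)$ is nonsingular. Algorithm 2 converges to $F'(x)^{-1}r$ with asymptotic factor at most $(3-2\sqrt2)K$.*

*For every $K>3+2\sqrt2$, some system satisfying Assumption 2.1 with $K_1=K_2=K$ has a singular derivative.*

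*Proof* Put $H=W+T$ and $S=W-T$. Then

$$M(1;x)=(H^{-1}JS)^2,\qquad(I-J)F'(x)=H-JS.$$

We can write $H=\sum_\nu Y_\nu$ and $S=\sum_\nu r_\nu Y_\nu$ with $r_\nu\in[-1,1]$, where the $Y_\nu$ are $W_0$, $T_0$ and the matrices $(1+\gamma_j)N_j$. All of them have distortion at most $K$. Since $\mathcal E_K$ is convex and symmetric about zero, Lemma 3.2 gives

$$v^*JSv/v^*Hv\in\mathcal E_K\qquad(v\ne0). \tag{5.1}$$

The real semi-axis $\sigma/\beta$ is less than one when $K<3+2\sqrt2$. Thus

$$\langle(H-JS)u,u\rangle\ge(1-\sigma/\beta)\langle(W_0+T_0)u,u\rangle.$$

Unique solvability and nonsingularity follow as in Theorem 3.3.

By (5.1), every eigenvalue of $M=M(1;x)$ has the form $\lambda=(\eta-\eta^{-1})^2/4$ with $1\le|\eta|\le\sqrt K$. Since $6c-c^2=1$, the errors $\xi_l$ of Algorithm 2 obey

$$\xi_{l+1}=2c(2M+I)\xi_l-c^2\xi_{l-1}.$$

The eigenvalues of the companion matrix solve $z^2-c(\eta^2+\eta^{-2})z+c^2=0$. They are $c\eta^{\pm2}$ and have modulus at most $cK$.

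Now let $K>3+2\sqrt2$, so that $\sigma>1/\sqrt2$. Take $n=1$, $\gamma_1=\gamma$, $\gamma_2=1/\gamma$, and quadratic potentials with Hessians $N_1h=h+z_1\bar h$ and $N_2h=\gamma(h+z_2\bar h)$, where

$$(1+i\gamma)z_1=(\gamma+i)z_2=-\sigma\sqrt{1+\gamma^2}\,e^{i\pi/4}.$$

Since $|z_j|=\sigma$, both have distortion $K$. For $W_0=T_0=w$, the derivative maps $h=1$ to

$$(1+i)\big(w+1+\gamma-\sigma\sqrt{2(1+\gamma^2)}\big).$$

If $\gamma$ is small, this vanishes for some $w>0$. □

The resulting bounds are $0.515$ for cubic systems and $0.858$ for cubic–quintic systems. They do not depend on the linear part, the coefficients or the point $x$.

## 6 Examples

Both examples are evaluated analytically.

**Example 1** An implicit Euler step for $u_t=(1+i)(\Delta u-|u|^2u)$ with Dirichlet conditions has the form (1.1). Here $W_0=I+\Delta t\,L$ and $T_0=\Delta t\,L$, where $L\succ0$ discretizes $-\Delta$, and $\gamma=1$, $K=3$. The two matrices commute, so $\sup_x\rho(M(\alpha;x))=q_3(\alpha)$ by Theorem 4.1.

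We have $\mu_+=1$, and $\varepsilon=\mu_{\min}$ tends to zero with $\Delta t$. In this limit the minimum of $\mu^{-1}+\mu^\circ$ over $\Omega_K$ tends to

$$\zeta_K=\inf_{t>0}\Big(1+\frac1{Kt}+\frac t{1+t}\Big)=2-(1-K^{-1/2})^2.$$

Hence $\Psi_K(\alpha)\sim\alpha/\zeta_K$ as $\varepsilon\to0$ and $\alpha\to\infty$. Corollary 4.1 gives

$$\alpha_K\sim\sqrt{\zeta_K/\varepsilon},\qquad1-q_K(\alpha_K)\sim2\sqrt{\zeta_K\varepsilon}.$$

Since $\zeta_1=2$ and $\zeta_3\approx1.821$, the lack of holomorphy asymptotically costs about 5% more sweeps in the worst case.

**Example 2** For cubic terms $R=7+4\sqrt3$, and (3.2) reads

$$\max_j\gamma_j\big/\min_j\gamma_j\le97+56\sqrt3\approx193.99.$$

For one cubic and one quintic term, the critical ratio is $(7+4\sqrt3)(7+3\sqrt5)/2\approx95.47$.

In Theorem 3.2 take $K_1=K_2=3$, $\gamma_2=1/\gamma_1=\Gamma>1$ and $\alpha=1$, and put $z=\Gamma^{1/2}+\Gamma^{-1/2}$. Then

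$$\beta(\hat W+\hat T)=\begin{pmatrix}z^2&z\\z&z^2\end{pmatrix},\qquad\beta(\hat W-\hat T)=(z^2-4)Z.$$

As $\varepsilon\to0$, the nonzero limiting eigenvalues of $M(1;x_*)$ on $\mathbb R^4$ are

$$-\Big(\frac{z^2-4}{z^2\mp z}\Big)^2.$$

The first crosses $-1$ at $z=4$, that is, at $\Gamma^2=97+56\sqrt3$. For $\Gamma=25$ it equals $-(96/91)^2\approx-1.113$. For small $\varepsilon$ this system has a unique root, which is unstable for Algorithm 1 with $\alpha=1$ and constant inner counts. Algorithm 2 solves all its Newton equations with factor at most $0.515$.

## 7 Conclusion

For the non-holomorphic systems (1.1) under Assumption 2.1, the pairwise condition (3.2) decides whether DSS is unconditionally convergent on the whole class. When it holds, the modified Newton-DSS method converges locally with any positive numbers of inner steps. For a common value of the $\gamma_j$, we have found the exact worst-case factor and the optimal parameters. For distortion below $3+2\sqrt2$, the accelerated inner iteration needs no condition on the positive numbers $\gamma_j$.

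We have not determined the exact worst-case factor for unequal $\gamma_j$, and our convergence result for the outer iteration is local. Nonconvex potentials, such as focusing nonlinearities, lie outside this analysis.
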